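# A short proof of the regret bound for online logistic regression with a growing pool of parameter vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we revisit the regret bound that Dinh, Bae, Park and Bae stated for their online logistic regression (OLR) algorithm. We prove their inequality, with the same constants, in three short deterministic steps which use only a product inequality and one integration. The statement needs one qualification. The quantity bounded in their analysis is the expected regret if every erring parameter vector is penalized, as in weighted majority, whereas their pseudocode penalizes only the sampled vector. Our proof bounds that quantity under both updates. For the expected regret of the pseudocode itself, we show that the inequality is false, and we prove a weaker bound in its place.

Key Words: Online logistic regression, Weighted majority, Regret bound

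## 1. Introduction

The OLR algorithm was proposed by Dinh *et al.* [1] to predict which ideas on a crowdsourcing website are worth developing into products. It keeps a weighted pool of at most $\theta$ logistic models and predicts with one drawn at random. A mistake causes a weight to be multiplied by $e^{-\alpha}$ and, while there is room, a new model to be added. Theorem 1 of [1] states that the regret on $n$ instances satisfies

$$\Re \le \theta-1+\frac{\alpha(n-\theta+1)}{8}+\frac{\ln\left(e^{-\alpha(\theta-1)}+\theta-1\right)}{\alpha}. \tag{1.1}$$

The argument in [1] looks for the history of mistakes with the largest total weight, introduces separate regrets for two parts of the data, and appeals to Hoeffding's lemma. The aim of this study is to reach (1.1) directly. It makes three contributions.

- First, we give a short proof of (1.1) that relies on no cited result. By tracking the *product* of the weights, we avoid any comparison of histories. A single best vector serves for the whole sequence.
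- Second, the same proof covers any initial pool size and any penalty rule between sampled-only and weighted majority. The pool need not become full.
- Third, we settle how (1.1) must be read. It holds for the quantity analyzed in [1], and hence for the expected regret under weighted majority. It fails for the expected regret of Algorithm 3 of [1] as printed, for which we give a counterexample and a replacement bound.

Section 2 reviews earlier analyses, and Section 3 states the definitions and results. Section 4 evaluates the counterexample numerically, and Section 5 concludes. Both proofs are in the Appendix.

## 2. Related work

### 2.1 Weighted majority with a fixed pool

Littlestone and Warmuth [2] and Freund and Schapire [3] bounded regret by comparing the total weight with the weight of the best expert. We keep this standard device. Cesa-Bianchi and Lugosi [4, Theorem 2.2] combined it with Hoeffding's lemma [5] to obtain the bound $\alpha n/8+(\ln\theta)/\alpha$ for $\theta$ fixed experts.

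Sorin [6] and Kwon and Mertikopoulos [7] derived regret bounds by letting the weights evolve in continuous time. Step 2 of our proof borrows this viewpoint, although it needs only one scalar function and none of the convex analysis in [7]. The calculation in that step is the classical one behind the two-point case of Hoeffding's lemma, and we claim no novelty for it.

### 2.2 Growing pools and sampled penalties

Shalizi *et al.* [8] and Mourtada and Maillard [9] treated growing pools, with different algorithms and bounds. The only earlier argument for (1.1) that we know is that of [1], from which we keep the idea of counting the first $\theta-1$ mistakes at full cost. That argument compares the final total weight with a vector's mistakes on the second part of the data alone, which overlooks its earlier penalties. Using one best vector throughout removes this gap.

Schemes that adjust a probability only according to the outcome of the chosen action are studied as learning automata, and some are known not to converge to the best action [10]. Our analysis of the sampled-only rule uses an exponential potential, a common tool in load balancing (see, e.g., [11]). Table 1 compares the closest proofs.

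Table 1. Ingredients of the closest proofs

| Ingredient | Fixed pool [4] | Dinh *et al.* [1] | This paper |
|---|---|---|---|
| Weight of the grown pool | Not treated | Exchange argument and worst-case history | $a+b\le 1+ab$ |
| Regrets to be bounded | One | Two | One |
| The term $\alpha/8$ | Hoeffding's lemma | Hoeffding's lemma | $q(1-q)\le 1/4$, integrated once |

## 3. Regret of online logistic regression

### 3.1 The algorithm

Table 2 collects the notation. The data sequence is arbitrary and fixed.

Table 2. Notation

| Notation | Meaning |
|---|---|
| $D$ | labeled instances $(x_1,y_1),\ldots,(x_n,y_n)$, with $y_i\in\{0,1\}$ |
| $B$ | the pool, a list of parameter vectors $\beta_j$ with weights $w_j$ |
| $\theta$ | size of a full pool, $\theta\ge2$ |
| $\omega$ | penalty factor $e^{-\alpha}$, $\alpha>0$ |
| $H_i$ | total weight after instance $i$ ($H_0$ is the initial total) |
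| $M$ | number of mistakes of the algorithm |
| $m$ | least number of instances of $D$ on which a vector of the final pool errs |

**Definition 1 (Mistake)**

Fix a threshold $\varepsilon>0$. A vector $\beta$ *errs* on $(x,y)$ if $-\log_2\left(p^y(1-p)^{1-y}\right)\ge\varepsilon$, where $p=1/(1+e^{-\beta^Tx})$. The algorithm makes a *mistake* when the vector it samples errs.

**Definition 2 (Penalty rule)**

At instance $i$, a penalty rule selects a set $S_i$ of erring vectors in $B$, which must include the sampled vector if that vector errs. Two cases matter here.

(i) **Sampled-only:** $S_i$ contains no other vector. This is line 11 of Algorithm 3 in [1].

(ii) **Weighted majority:** once the pool is full, $S_i$ contains every erring vector.

---

**Algorithm 1** OLR with a given penalty rule

**Input**: $D$, and a nonempty pool $B$ of at most $\theta$ vectors, each of weight 1

**FOR** $i\leftarrow1$ **TO** $n$ **DO**

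1. Sample $\beta_r$ with probability $w_r/H_{i-1}$ and predict with it.
2. Multiply the weight of each vector in $S_i$ by $\omega$.
3. **IF** $\beta_r$ errs and $|B|<\theta$ **THEN** train a new vector and add it with weight 1.

**ENDFOR**

---

Training starts from $\hat\beta=\beta_r$. It makes one or more passes over the instances seen so far, with gradient steps $\hat\beta\leftarrow\hat\beta+\eta(y-p)x$, where $\eta>0$ and $p$ is the prediction of $\hat\beta$. Only the counterexample uses this detail.

### 3.2 The regret bound

**Definition 3 (Charge and theory regret)**

If the pool is not full when instance $i$ arrives, its *charge* $c_i$ is 1 for a mistake and 0 otherwise. If the pool is full, the charge is the share of the weight about to be penalized:

$$c_i=\frac{1}{H_{i-1}}\sum_{\beta_j\in S_i}w_j .$$

The *theory regret* is $\Re=\sum_{i=1}^n c_i-m$.

The total charge is the quantity $M_1+M_2$ in the Appendix of [1], where the penalized share is written $E[I_i]$.

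From now on, $\mathbb E$ denotes expectation given the history up to the moment the pool becomes full. Under weighted majority, the later weights do not depend on the later samples, and each later $c_i$ is the probability of a mistake. For that rule, therefore,

$$\Re=\mathbb EM-m. \tag{3.1}$$

**Theorem 1** Let $n\ge\theta-1$. For every penalty rule and every run of Algorithm 1,

$$\Re \le \theta-1+\frac{\alpha(n-\theta+1)}{8}+\frac{\ln\left(e^{-\alpha(\theta-1)}+\theta-1\right)}{\alpha}.$$

In particular, the expected regret under weighted majority satisfies this bound.

See the Appendix for the proof. The condition $n\ge\theta-1$ is already present in [1], whose proof has the pool become full at an instance $i^*-1\ge\theta-1$.

### 3.3 Expected regret under the sampled-only rule

Equation (3.1) fails under the sampled-only rule. For example, suppose that a full pool has weights $(\omega,1)$ and that both vectors err. A mistake is certain, but the charge is only $\omega/(1+\omega)$ or $1/(1+\omega)$. The analysis in [1] treats the charge as the probability of a mistake. The next theorem shows that no other proof could give (1.1) for the expected regret of this rule.

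**Theorem 2** Consider the sampled-only rule, and let $\lambda=\alpha^{-1}\ln\left(1+(e^\alpha-1)n\right)$.

(a) If the pool becomes full, then $\mathbb EM\le\theta m+(\theta-1)(1+\lambda)$.

(b) Let $\varepsilon=1$ and $n=(K+1)T+1$, where $K$ and $T$ are positive integers. There are a sequence $D$ and an initial pool of $\theta-1$ vectors such that the first instance fills the pool, $m=T$, and

$$\mathbb EM\ge\frac{\theta n-K(\theta-1)\lambda}{\theta+K}. \tag{3.2}$$

Take $K\ge2$ and $\theta=K^2$ in (b), and let $T\to\infty$. Since $\lambda=O(\ln n)$, the expected regret is at least $\frac{K-1}{K+1}n-O(\ln n)$, while the right-hand side of (1.1) is $\alpha n/8+O(1)$. Thus, for every $\alpha<8$, the expected regret exceeds that bound for suitable $K$ and $T$. For $\alpha\ge8$ and $n\ge\theta-1$, the bound is at least $n$ and holds trivially.

## 4. Numerical illustration

The failure already occurs with a single initial vector. We take $\theta=2$, $K=1$ and $\alpha=\varepsilon=1$. Equation (3.2) then gives $\mathbb EM-m\ge(T+2-\lambda)/3$, and the right-hand side of (1.1) equals $1+T/4+\ln(1+e^{-1})$. Table 3 evaluates these two formulas; no simulation is involved.

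Table 3. The bound (1.1) and the expected regret of the sampled-only rule

| $n$ | Bound (1.1), rounded up | Lower bound on $\mathbb EM-m$, rounded down |
|---|---|---|
| 241 | 31.4 | 38.6 |
| 1,001 | 126.4 | 164.8 |
| 10,001 | 1,251.4 | 1,664.0 |

By Theorem 1, the expected regret of weighted majority on the same data is at most the value in the middle column. The data are constructed, so the table does not contradict the measurements on real ideas reported in [1].

## 5. Conclusions and future work

This paper derived (1.1) from two elementary facts: $a+b\le1+ab$ for $a,b\in[0,1]$, and $q(1-q)\le1/4$. The inequality guarantees the expected regret when all erring vectors are penalized, but not when only the sampled vector is. The repair to the pseudocode is inexpensive, since the revealed label allows all vectors to be checked with $\theta$ inner products.

The exact worst-case regret of the sampled-only rule for fixed $\theta$ and $\alpha$ is not determined by Theorem 2, and remains a subject for further study.

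## References

[1] T.-C. Dinh, H. Bae, J. Park and J. Bae, A framework to discover potential ideas of new product development from crowdsourcing application, arXiv:1502.07015, 2015.

[2] N. Littlestone and M. K. Warmuth, The weighted majority algorithm, *Information and Computation* 108 (1994), 212–261.

[3] Y. Freund and R. E. Schapire, A decision-theoretic generalization of on-line learning and an application to boosting, *Journal of Computer and System Sciences* 55 (1997), 119–139.

[4] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press, 2006.

[5] W. Hoeffding, Probability inequalities for sums of bounded random variables, *Journal of the American Statistical Association* 58 (1963), 13–30.

[6] S. Sorin, Exponential weight algorithm in continuous time, *Mathematical Programming* 116 (2009), 513–528.

[7] J. Kwon and P. Mertikopoulos, A continuous-time approach to online optimization, arXiv:1401.6956, 2014.

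[8] C. R. Shalizi, A. Z. Jacobs, K. L. Klinkner and A. Clauset, Adapting to non-stationarity with growing expert ensembles, arXiv:1103.0949, 2011.

[9] J. Mourtada and O.-A. Maillard, Efficient tracking of a growing number of experts, *Algorithmic Learning Theory*, 2017, arXiv:1708.09811.

[10] K. S. Narendra and M. A. L. Thathachar, Learning automata: a survey, *IEEE Transactions on Systems, Man, and Cybernetics* SMC-4 (1974), 323–334.

[11] D. Los, T. Sauerwald and J. Sylvester, Mean-biased processes for balanced allocations, arXiv:2308.05087, 2023.

# Appendix

**Proof of Theorem 1**

Put $k=\theta-1$. Every charge is at most 1, so if fewer than $k$ charges are positive, then $\Re\le k$ and we are done. Otherwise, let $\tau\ge k$ be the instance with the $k$-th positive charge.

*Step 1.* Each positive charge brings a penalty and, unless the pool is full, a new vector. After instance $\tau$, the pool is therefore full and the product of its weights is at most $\omega^k$. For $a,b\in[0,1]$ we have $a+b\le1+ab$, because $(1-a)(1-b)\ge0$. Applying this $k$ times (Weierstrass's product inequality) gives

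$$H_\tau=\sum_{j=1}^{\theta}w_j\le k+\prod_{j=1}^{\theta}w_j\le k+\omega^k .$$

*Step 2.* For $i>\tau$, apply the penalty gradually, as a factor $e^{-\alpha t}$ with $0\le t\le1$. The total weight and the share held by $S_i$ are

$$h(t)=H_{i-1}\left(1-c_i+c_ie^{-\alpha t}\right),\qquad q(t)=\frac{c_ie^{-\alpha t}}{1-c_i+c_ie^{-\alpha t}} .$$

Then $(\ln h)'=-\alpha q$, $q(0)=c_i$ and $q'=-\alpha q(1-q)\ge-\alpha/4$. Hence

$$\frac1\alpha\ln\frac{H_{i-1}}{H_i}=\int_0^1q(t)\,dt\ge\int_0^1\left(c_i-\frac{\alpha t}{4}\right)dt=c_i-\frac\alpha8 .$$

*Step 3.* The charges up to $\tau$ total at most $k$. The best vector is penalized at most $m$ times, so $H_n\ge\omega^m$. Summing Step 2 over $i>\tau$ and using Step 1, we obtain

$$\sum_{i=1}^nc_i\le k+\frac{\alpha(n-\tau)}{8}+\frac1\alpha\ln\frac{H_\tau}{H_n}\le k+\frac{\alpha(n-k)}{8}+\frac{\ln(k+\omega^k)}{\alpha}+m. \qquad\blacksquare$$

**Proof of Theorem 2**

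Let $N_j$ be the total number of penalties of $\beta_j$, and let $a_j$ be the number it has received when the pool becomes full. Under the sampled-only rule, $M=\sum_jN_j$ and $\sum_ja_j\le\theta-1$.

Fix $j\ne l$ and consider $Z=w_l/w_j$. When the pool becomes full, $Z\le e^{\alpha a_j}$. Afterwards, $Z$ can increase only if $\beta_j$ is sampled. This has probability at most $w_j/w_l=1/Z$, and the increase is at most $(e^\alpha-1)Z$. Each instance thus adds at most $e^\alpha-1$ to $\mathbb EZ$, so

$$\mathbb E\,e^{\alpha(N_j-N_l)}\le e^{\alpha a_j}+(e^\alpha-1)n\le e^{\alpha(a_j+\lambda)} .$$

By convexity of the exponential,

$$\mathbb EN_j\le\mathbb EN_l+a_j+\lambda. \tag{A.1}$$

(a) Let $\beta_l$ be a best vector, so that $N_l\le m$. Summing (A.1) over $j\ne l$ and adding $\mathbb EN_l$ gives the claim.

(b) Fix a feature vector $x\ne0$, and take $\beta_1,\ldots,\beta_{\theta-1}$ orthogonal to $x$, for example all zero. They predict $p=1/2$ and have loss $1=\varepsilon$, so they err on both labels. Let $D$ consist of $(x,1)$ followed by $T$ blocks, each made of $K$ copies of $(x,1)$ and then one copy of $(x,0)$.

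The first instance causes a mistake. Every gradient step on it adds a positive multiple of $x$, so the new vector satisfies $\beta_\theta^Tx>0$. This vector fills the pool and errs exactly on the label 0. Hence $m=T$ and $a_\theta=0$.

Before the last prediction of a block, $w_\theta$ stays constant within that block, and the other weights can only fall. The probability of sampling $\beta_\theta$ at each of the first $K$ instances is therefore at most the probability of sampling it at the last. Sampling $\beta_\theta$ at one of the first $K$ instances is the only way to predict correctly, and sampling it at the last adds 1 to $N_\theta$. Summing over the blocks, we get

$$n-\mathbb EM\le K\,\mathbb EN_\theta .$$

On the other hand, (A.1) with $j=\theta$, summed over $l<\theta$, gives

$$\theta\,\mathbb EN_\theta\le\mathbb EM+(\theta-1)\lambda .$$

Eliminating $\mathbb EN_\theta$ from these two inequalities yields (3.2). $\blacksquare$
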